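# Agnostic Learning of Read-Once Formulas with Membership Queries in Quasi-Polynomial Time under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning of read-once formulas from a membership oracle whose answers may be wrong on an arbitrary set of inputs. Let $g$ be any Boolean function of $n$ variables and let $D$ be any product distribution. We give a randomized algorithm that uses samples from $D$ and membership queries to $g$. It outputs a circuit whose error under $D$ exceeds that of the best read-once formula by at most $\varepsilon$. The running time is $2^{O(\log^8(n/\varepsilon))}$. The formulas are over AND, OR and NOT, with no restriction on depth, fan-in or the error of the best formula. The best earlier bound known to us, for the uniform distribution and constant $\varepsilon$, is $2^{O(n^{0.306})}$. The proof rests on a Fourier counterpart of the fact that a minterm and a maxterm of a read-once function share exactly one variable. The same algorithm learns, in quasi-polynomial time under product distributions, every AND, OR or majority of polynomially many read-once formulas whose variables overlap arbitrarily.

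## 1. Introduction

Let $V$ be a set of $n\ge2$ Boolean variables. A formula over AND, OR and NOT is *read-once* if no variable occurs in it twice. We count the two constants as read-once. For a function $g:\{0,1\}^V\to\{0,1\}$ and a distribution $D$, let

$$\mathrm{opt}=\min_f \Pr_{x\sim D}[f(x)\ne g(x)],$$

where $f$ ranges over the read-once formulas. An *agnostic* learning algorithm, in the sense of Kearns, Schapire and Sellie [KSS], must find a hypothesis with error at most $\mathrm{opt}+\varepsilon$, whatever $g$ may be. A *membership query* asks for the value of $g$ at a chosen input.

Does the learnability of read-once formulas survive when the target is only correlated with one? When the target is itself read-once, the problem is well understood. Hellerstein and Karpinski showed that membership queries identify a monotone read-once formula in polynomial time [HK]. With Angluin they handled negations by adding equivalence queries [AHK]. Schapire showed that random examples suffice under product distributions [S]. Goldman, Kearns and Schapire learned certain read-once majority and NAND formulas in spite of random persistent noise [GKS]. These algorithms rely on the effect of one or a few variables at a time. That effect may be confined to a polynomially small fraction of the inputs, and an adversary can erase it or forge it.

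Less is known about agnostic learning. For arbitrary distributions, Feldman showed that membership queries do not help [F1], and polynomial time learning of read-once formulas from examples is cryptographically hard [KLPV, KV]. So the distribution has to be restricted. Under the uniform distribution, Gopalan, Kalai and Klivans learned decision trees agnostically with queries [GKK], and a recent preprint treats DNF formulas [DNF]. Read-once formulas have average sensitivity $O(n^{0.3058})$, and the exponent is essentially tight [B, IK]. Polynomial regression [KKMS] therefore learns them agnostically in time $2^{O(n^{0.306})}$ for constant $\varepsilon$. We know of no earlier improvement of this exponent, with or without queries.

We prove that with membership queries the time drops to $2^{O(\log^8(n/\varepsilon))}$, under every product distribution (Theorem 3). The hypothesis is a circuit, which need not be a read-once formula. The algorithm needs only samples from the distribution, and not its parameters.

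The algorithm of [HK] recovers the formula from the fact that each minterm meets each maxterm in one variable [KLNSW]. In the agnostic setting the oracle need not determine the formula at all, so we recover something weaker. In Section 3 we show that two independent sets drawn from the Fourier spectrum of a read-once formula share few variables, and that a few subformulas separate the rest. In Section 4 we use this to compute a quasi-polynomial list of sets of variables. On almost every Fourier set that contributes to the correlation of $g$ with a formula, each subformula agrees with some set in the list. In Section 5 we turn the list into a learning algorithm. In Section 6 we apply the algorithm to threshold functions of read-once formulas.

Several tools come from earlier work. We estimate Fourier weights as Kushilevitz and Mansour do [KM]. Algorithm 1 uses the exponential weights of boosting [FS], in a two-party form resembling distributed boosting [BBFM]. Section 5.1 uses the halving algorithm [L]. Algorithm 2 combines the truncation step of the hierarchical singular value decomposition [G] with the iteration of Trevisan, Tulsiani and Vadhan [TTV]. Algorithm 3 is distribution-specific agnostic boosting [F2, KK]. We prove the forms that we need.

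## 2. Preliminaries

All expectations, norms and inner products refer to the product distribution $D$. We assume that no variable is constant under $D$, since fixing a variable leaves a formula read-once. Two samples can be spliced, so we can redraw any subset of the coordinates of an input. Logarithms are to base 2. We take $0<\varepsilon<1/2$ and write $\ell=\log(n/\varepsilon)$.

For $S\subseteq V$ let $\chi_S=\prod_{x\in S}(x-\mathbb Ex)/\sqrt{\operatorname{Var}x}$. These functions form an orthonormal basis. For a real function $r$, put $\hat r(S)=\langle r,\chi_S\rangle$ and $\mu_r(S)=\hat r(S)^2$. We call $\mu_r(S)$ the *weight* of $S$. If $|r|\le1$, the total weight is at most 1. If $x'$ is obtained from $x\sim D$ by redrawing the variables in $R$, then

$$\mu_r\{S:S\cap R=\emptyset\}=\mathbb E[r(x)r(x')].\tag{1}$$

We view a nonconstant read-once formula $f$ as a binary tree of AND and OR gates with literals at the leaves. It has fewer than $2n$ nodes. A node $v$ also denotes the 0/1 function computed there, and $V(v)$ is its set of variables. A set $S$ *hits* $v$ if it meets $V(v)$. An *antichain* is a set of nodes none of which lies below another.

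Let $T$ be an antichain. Then $f$ is a multilinear polynomial in the values of the nodes of $T$, with coefficients that depend on the remaining variables. Let $\partial_Tf$ be the coefficient of $\prod_{v\in T}v$. For each $v\in T$ in turn, subtract from the function its average over $V(v)$. This gives

$$\sum_{S\text{ hits every }v\in T}\hat f(S)\chi_S=\partial_Tf\cdot\prod_{v\in T}(v-\mathbb Ev).\tag{2}$$

In particular, for $\emptyset\ne X\subseteq V(v)$ and $Y\subseteq V-V(v)$,

$$\hat f(X\cup Y)=\hat v(X)\cdot\widehat{\partial_{\{v\}}f}(Y).\tag{3}$$

Every sampling step below can be made to fail with probability at most $\beta$, using a sample size proportional to $\log(1/\beta)$. We analyze the algorithms assuming that no such step fails. We choose $\beta$, with $\log(1/\beta)=O(\ell^8)$, at the end of Section 5.

## 3. Intersections of Fourier Sets of a Read-Once Formula

Let $f$ be a nonconstant read-once formula. For an antichain $T$, let $\pi(T)$ be the total $\mu_f$-weight of the sets that hit every node of $T$. The *pendants* of a downward path are those children of its nodes that are not on the path.

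**Lemma 1:** Let $k\ge1$.

(a) $\sum_T\pi(T)^2\le1$, where $T$ ranges over the $k$-element subsets of a fixed antichain.

(b) $\sum_T\pi(T)\le1$, where $T$ ranges over the $k$-element sets of pendants of a fixed path ending at a leaf.

**Proof:** The function $\partial_Tf$ takes all its values in $\{0,1\}$ or all its values in $\{0,-1\}$. This follows by induction on the formula. An AND gate is $uv$ and an OR gate is $1-(1-u)(1-v)$. In either case the coefficient is, up to sign, a product of two factors. Each factor is either a 0/1 function or a coefficient of the same kind for a child.

By (2), therefore,

$$\pi(T)=\mathbb E[(\partial_Tf)^2]\prod_{v\in T}\operatorname{Var}v=|\mathbb E\,\partial_Tf|\prod_{v\in T}\operatorname{Var}v.$$

For (a), let $\phi_T=\prod_{v\in T}(v-\mathbb Ev)/\sqrt{\operatorname{Var}v}$. The nodes of an antichain are independent, so the $\phi_T$ are orthonormal. Also

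$$|\langle f,\phi_T\rangle|=|\mathbb E\,\partial_Tf|\prod_{v\in T}\sqrt{\operatorname{Var}v}\ \ge\ \pi(T).$$

Bessel's inequality gives (a).

For (b), number the pendants from the top. A pendant *fires* if it is 0 below an AND gate or 1 below an OR gate. Let $a_i$ be the probability that pendant $i$ fires. If it fires, the lower pendants do not affect $f$. So $\partial_Tf=0$ whenever a pendant $i\notin T$ with $i<\max T$ fires. Hence

$$\pi(T)\le\prod_{i\in T}a_i\prod_{i\notin T,\ i<\max T}(1-a_i).$$

The right side is the probability that $T$ is the set of the first $k$ pendants that fire. These events are disjoint for different $T$. □

For $k=1$ and the antichain of leaves, part (a) is the familiar bound on the squared influences of a unate function.

Put $m=\lceil 2k(1+2k\log n)\rceil$. Call a pair $(S,S')$ *simple* if $|S\cap S'|\le m$ and some union $H$ of at most $m$ sets $V(v)$ satisfies $S-S'\subseteq H$ and $H\cap S'=\emptyset$.

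**Theorem 1:** The pairs that are not simple have total weight at most $2n2^{-k}$ under $\mu_f\times\mu_f$.

**Proof:** We use the heavy path decomposition [ST]. At each gate, call one child with the most leaves heavy, and call the other light. The edges to heavy children divide the tree into at most $n$ heavy paths, each ending at a leaf. Group the light nodes by their number of light ancestors. There are at most $\log n$ groups, and each is an antichain.

Recall that $\binom{2k}{k}\ge2^k$. By Lemma 1(a), the pairs in which $S$ and $S'$ hit $2k$ or more common nodes of a given group have weight at most $2^{-k}$. By Lemma 1(b), the same bound holds for the pairs in which $S$ hits $2k$ or more pendants of a given heavy path. Discard all these pairs. Their total weight is at most $2n2^{-k}$.

Take a remaining pair of positive weight, and let $Q$ be the set of nodes hit by both $S$ and $S'$. A heavy path that meets $Q$ has its top node in $Q$, and that node is light or is the root. So at most $1+2k\log n$ heavy paths meet $Q$. Each has one leaf, which bounds $|S\cap S'|$.

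Let $H$ be the union of $V(v)$ over the maximal nodes $v$ that are hit by $S$ and not by $S'$. Then $S-S'\subseteq H$ and $H\cap S'=\emptyset$. If the root is such a node, it is the only one. Otherwise each such node has its parent in $Q$. A heavy path that meets $Q$ accounts for at most $2k-1$ of them as pendants, and for at most one on the path itself. So there are at most $m$. □

## 4. Separating Fourier Sets Using Membership Queries

In this section $r:\{0,1\}^V\to[-1,1]$ is an arbitrary function given by an oracle. Fix $Z\subseteq V$ and put $U=V-Z$. A set $W$ *separates $(S,S')$ outside $Z$* if $S\cap U\subseteq W$ and $S'\cap U\cap W=\emptyset$. Our first goal is a short list that separates almost every pair separated by an unknown set $H$.

Consider the following experiment, which we never carry out. A pair $(S,S')$ of sets, both meeting $U$, is chosen with weight $\mu_r(S)\mu_r(S')$. Then $N$ pairs of variables are drawn. The sequence of pairs drawn so far is the *history*, and each history $\tau$ has a score function $s_\tau:U\to\mathbb Z$. After history $\tau$ we draw $i\in S\cap U$ with probability proportional to $2^{-s_\tau(i)}$. Independently we draw $j\in S'\cap U$ with probability proportional to $2^{s_\tau(j)}$.

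Let $p(\tau,x)$ be the weight of the runs that begin with $\tau$ and continue with $i=x$. Define $p'(\tau,x)$ in the same way with $j=x$. These numbers depend only on the scores of $\tau$ and its prefixes.

**Algorithm 1:**

```
Separate(r, Z, η)
1. N := ⌈30 ln(24n/η)⌉;   ξ := η / (24 N n^(2N+1))
   give the empty history the score function 0
2. for each history τ of length less than N, shortest first {
     for each x ∈ U {
        estimate p(τ,x) - p'(τ,x) to within ξ
        b_τ(x) := +1 if the estimate is positive, else -1
     }            /guess which of the two sets would supply x/
     give each one-step extension of τ the score s_τ + b_τ
   }
3. return ∅, U, and {x : s_τ(x) > 0} for all τ of length N
```

We first explain the estimates in Step 2. It suffices to estimate the weight of any given history of length at most $N$. That weight is a product of a factor for $S$ and a factor for $S'$.

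To draw from $S\cap U$ with given weights, one can order $U$ by weighted sampling without replacement and take the first member of $S$. Fix an independent order of this kind for each step. The given draws then occur exactly when $I\subseteq S$ and $S\cap R=\emptyset$. Here $I$ is the set of drawn variables, and $R$ consists of the variables that precede them in their respective orders. The weight of this event is

$$\sum_{J\subseteq I}(-1)^{|J|}\,\mu_r\{S:S\cap(R\cup J)=\emptyset\}.$$

By (1), each of the two factors is thus the mean of a random variable that is bounded by $2^N$ and can be sampled with $2^N+1$ queries. So Algorithm 1 takes time $n^{O(N)}$.

**Lemma 2:** For every $H\subseteq V$, consider the pairs that are separated outside $Z$ by $H$ but by no set returned by Algorithm 1. Their total weight under $\mu_r\times\mu_r$ is at most $\eta$.

**Proof:** Call these pairs *bad*. Both sets of a bad pair meet $U$, because $\emptyset$ and $U$ are returned. Call a step $(i,j)$ *faithful* if $i\in H$ and $j\notin H$. Call it a *mistake* if $b_\tau(i)=-1$ or $b_\tau(j)=+1$.

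We first show that faithful runs with many mistakes have little weight. The runs that begin with $\tau$ and continue with a faithful mistake have weight at most

$$\sum_{\substack{x\in H\cap U\\ b_\tau(x)=-1}}p(\tau,x)+\sum_{\substack{x\in U-H\\ b_\tau(x)=+1}}p'(\tau,x)\ \le\ \sum_{x\in H\cap U}p'(\tau,x)+\sum_{x\in U-H}p(\tau,x)+n\xi.$$

Each sum on the right is at most the weight of the runs that begin with $\tau$ and continue with an unfaithful step.

Let $a_t$ be the weight of the runs having an initial segment of faithful steps that contains $t$ mistakes. Let $c_t$ be the weight of the runs whose first unfaithful step comes after exactly $t$ mistakes. Sum the inequality over the faithful histories of length less than $N$ with $t$ mistakes. This gives $a_{t+1}\le2c_t+\eta/24$. We also have $a_{t+1}+c_t\le a_t$ and $a_0\le1$. Thus $a_{t+1}\le\frac23a_t+\eta/72$, and

$$a_t\le(2/3)^t+\eta/24.\tag{4}$$

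Now fix a bad pair. All its runs are faithful. Let $e_t$ be the probability of a mistake at step $t$, given the pair and the preceding history. Step $t$ multiplies each of the sums

$$\sum_{i\in S\cap U}2^{-s_\tau(i)}\qquad\text{and}\qquad\sum_{j\in S'\cap U}2^{s_\tau(j)}$$

by at most $\frac12(1-e_t)+2e_t=\frac12(1+3e_t)$. Both sums start at most $n$. One of them ends at least 1, since the set returned for the final history does not separate the pair. Hence on every run

$$3\sum_te_t\ge N\ln2-\ln n\ge N/2.$$

The expected number of mistakes is therefore at least $N/6$. With probability at least $1/12$ there are at least $N/12$ mistakes. By (4), the bad pairs have weight at most $12\left((2/3)^{N/12}+\eta/24\right)\le\eta$. □

We now fix the parameters

$$\gamma=\frac{\varepsilon}{8n},\qquad k=\lceil\log(4n/\gamma^8)\rceil,\qquad \eta=\frac{\gamma^{12}}{2(2n)^{2m}},$$

with $m$ as in Section 3. Let LIST consist of all sets $W\cup Z'$ such that $|Z|\le m$, $Z'\subseteq Z$, and $W$ is returned by Separate$(r,Z,\eta)$. We have $k=O(\ell)$, $m=O(\ell^3)$ and $N=O(\ell^4)$. So LIST has size $2^{O(\ell^5)}$ and is computed in that time.

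Given a nonconstant read-once formula $f$, call $S$ *covered* if for every node $v$ of $f$ some $W\in\mathrm{LIST}$ satisfies $W\cap S=V(v)\cap S$.

**Theorem 2:** For every nonconstant read-once formula $f$,

$$\sum_{S\text{ not covered}}|\hat f(S)\hat r(S)|\le\varepsilon/2.$$

**Proof:** Fix a node $v$, and consider the sets $S$ for which no suitable $W$ exists. Since $\emptyset\in\mathrm{LIST}$, they all hit $v$. Those with $|\hat r(S)|<\gamma|\hat f(S)|$ contribute at most $\gamma$ to the sum. Let $\Omega$ be the family of the others, and put $\omega=\mu_f(\Omega)$. By the Cauchy–Schwarz inequality, $\Omega$ contributes at most $\sqrt\omega$. There are fewer than $2n$ nodes, so it suffices to prove $\omega\le\gamma^2$.

Suppose $\omega>\gamma^2$. Write each set that hits $v$ as $X\cup Y$, where $X$ is its part in $V(v)$. By (3), $\mu_f(X\cup Y)=\lambda P(X)P'(Y)$ for probability distributions $P,P'$ and some $0<\lambda\le1$. Draw $X,X'$ from $P$ and $Y,Y'$ from $P'$, all independently. By two applications of Cauchy–Schwarz, the four sets

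$$X\cup Y,\qquad X\cup Y',\qquad X'\cup Y,\qquad X'\cup Y'$$

all lie in $\Omega$ with probability at least $(\omega/\lambda)^4$.

To each such quadruple assign the pair $(S_1,S_2)=(X\cup Y',\,X'\cup Y)$. This assignment is one-to-one. The resulting pairs have $\mu_f\times\mu_f$-weight at least $\lambda^2(\omega/\lambda)^4\ge\omega^4>\gamma^8$. By Theorem 1, the simple ones among them have weight more than $\gamma^8/2$. Both members of each pair lie in $\Omega$, so these simple pairs have $\mu_r\times\mu_r$-weight more than $\gamma^{12}/2$.

A simple pair is separated outside $Z=S_1\cap S_2$ by its set $H$. There are at most $(2n)^{2m}$ choices of $(Z,H)$. By Lemma 2 and the choice of $\eta$, one of our pairs is separated outside its $Z$ by a set $W\subseteq V-Z$ returned by Separate$(r,Z,\eta)$.

The set $W\cup(Z\cap V(v))$ belongs to LIST. It contains $X$, because $X\subseteq S_1\cap V(v)$. It is disjoint from $Y$, because $Y\subseteq S_2-V(v)$. This contradicts $X\cup Y\in\Omega$. □

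## 5. Agnostic Learning of Read-Once Formulas

In Theorem 2, the member of LIST that represents a node may change with $S$. So the list need not describe any single tree. We show that it nevertheless describes a recursive decomposition of the relevant part of $f$. We then learn all functions that have such a decomposition.

### 5.1. The decomposition

Let $\sigma$ be a sequence of at most $\log|\mathrm{LIST}|$ variables, each labelled "in" or "out". Let $\mathrm{maj}(\sigma)$ be the set of variables that lie in more than half of the members of LIST consistent with these labels. Let CUTS be the family of all sets $\mathrm{maj}(\sigma)$. Put $d=\lceil\log_{3/2}n\rceil$, and let $M$ be $2^d$ times the number of sequences $\sigma$. Then $M=2^{O(\ell^6)}$, and CUTS is computed in that time.

For $A\subseteq V$ we define classes $\mathcal U_t(A)$ of real functions of the variables in $A$, all of norm at most 1. The class $\mathcal U_0(A)$ consists of those that depend on at most one variable. For $t>0$, the class $\mathcal U_t(A)$ consists of $\mathcal U_0(A)$ and all functions of norm at most 1 of the form

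$$\sum_{i=1}^Mc_iu_iu_i',\qquad |c_i|\le1,\quad u_i\in\mathcal U_{t-1}(A\cap W_i),\quad u_i'\in\mathcal U_{t-1}(A-W_i),\quad W_i\in\mathrm{CUTS}.\tag{5}$$

**Lemma 3:** For every read-once formula $f$ there is an $f^*\in\mathcal U_d(V)$ with $|\langle r,f-f^*\rangle|\le\varepsilon/2$.

**Proof:** If $f$ is constant, take $f^*=f$. Otherwise we divide the variables of $f$ recursively into *blocks*. The block at depth 0 contains all of them. For a block $B$ with $|B|\ge2$, choose a node $v$ with $|B|/3\le|B\cap V(v)|\le2|B|/3$. Such a node is found by descending from the root, always to the child with more of $B$. The children of $B$ are $B_0=B\cap V(v)$ and $B_1=B-V(v)$. No block has depth greater than $d$.

Let $\Lambda(B)$ be the span of the vectors $(\hat f(X\cup Y))_{X\subseteq B}$ for $Y\subseteq V-B$. We claim that its dimension is at most $2^d$. Cut the tree just above each of the at most $d$ nodes used to define $B$. The variables of each resulting piece lie all inside $B$ or all outside it. Summing over the possible values of the cut nodes expresses $f$ as a sum of at most $2^d$ products of a function of $B$ and a function of $V-B$. This proves the claim.

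For a block $B$ split by $v$, apply the following procedure to a set $X\subseteq B$. Start with $\sigma$ empty. If $\mathrm{maj}(\sigma)\cap X=V(v)\cap X$, accept. Otherwise append to $\sigma$ the first variable of $X$ on which the two sets disagree, labelled according to $V(v)$, and repeat. Reject if $\sigma$ becomes longer than $\log|\mathrm{LIST}|$.

Each step at least halves the number of consistent members of LIST. So $X$ is accepted whenever some member of LIST agrees with $V(v)$ on $X$. Moreover, the sets accepted with a given final $\sigma$ form a *subcube* $C_\sigma$. By this we mean a family defined by requiring certain variables to be present and certain others to be absent.

Define a family $G(B)$ of subsets of each block. If $|B|=1$, it contains both subsets. Otherwise $X\in G(B)$ if $X$ is accepted, $X\cap B_0\in G(B_0)$, and $X\cap B_1\in G(B_1)$. Let $f^*$ be the sum of $\hat f(S)\chi_S$ over $S\in G(B)$, where $B$ is the block at depth 0. This family contains every covered subset of $B$. Theorem 2 therefore gives $|\langle r,f-f^*\rangle|\le\varepsilon/2$.

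Call a function $u$ of the variables in $B$ *admissible* for $B$ if $\|u\|\le1$ and

$$\hat u=\psi\cdot1_{G(B)}\cdot1_C$$

for some $\psi\in\Lambda(B)$ and some subcube $C$. We prove the following by induction from the smallest blocks. If $B$ has depth $t$, and $u$ is admissible for $B$ and depends only on variables in $A$, then $u\in\mathcal U_{d-t}(A)$. Applied to $f^*$, this completes the proof.

The case $|B|=1$ is immediate. Otherwise $\hat u$ is the sum of the pieces $\hat u\cdot1_{C_\sigma}$. Regard one piece as a matrix with rows $X_0\subseteq B_0$ and columns $X_1\subseteq B_1$. The subcube $C\cap C_\sigma$ is a product $C_0\times C_1$ of subcubes. Hence every column of the matrix lies in the linear space

$$\{\psi_0\cdot1_{G(B_0)}\cdot1_{C_0}:\psi_0\in\Lambda(B_0)\},$$

and every row lies in the corresponding space for $B_1$.

The singular value decomposition now writes the piece as a sum of at most $2^d$ terms $c\,\hat u_0\otimes\hat u_1$. Here $0<c\le1$, and $u_0,u_1$ are admissible for $B_0,B_1$. Put $W=\mathrm{maj}(\sigma)$. Every nonzero entry of the matrix has $X_0\subseteq A\cap W$ and $X_1\subseteq A-W$. So $u_0$ depends only on $A\cap W$, and $u_1$ only on $A-W$. The induction hypothesis gives a representation (5) with at most $M$ terms. □

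### 5.2. The algorithms

Let $A\subseteq V$, and write an input as $(x,e)$, where $x$ assigns the variables in $A$ and $e$ assigns the others. An *$A$-slice* of a function $h$ is a function $h_e(x)=h(x,e)$. A random slice is obtained by drawing $e$ from $D$. For a function $u$ of the variables in $A$, let

$$\langle h,u\rangle_A(e)=\mathbb E_x[h(x,e)u(x)].$$

The operation clip replaces a real number by the nearest point of $[-1,1]$.

Given an oracle for any $r:\{0,1\}^V\to[-1,1]$ and a number $0<\theta\le1$, Algorithm 2 constructs a function $h:\{0,1\}^V\to[-1,1]$ with two properties. The family CUTS stays fixed throughout the recursion.

**Property 1:** $\|\langle r-h,u\rangle_A\|\le\theta$ for every $u\in\mathcal U_t(A)$.

**Property 2:** $\mathbb E_{e'}\|\langle r-h,h_{e'}\rangle_A\|^2\le\theta^4$.

Together they allow each $u$ to be replaced by a combination of slices of $h$.

**Lemma 4:** Suppose $h$ has Properties 1 and 2, and let $u\in\mathcal U_t(A)$. Then there is a function $\tilde u=\mathbb E_e[w(e)h_e]$ with $\|w\|\le1/\theta$, $\|\tilde u\|\le1$ and $\|\langle r,u-\tilde u\rangle_A\|\le3\theta$.

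**Proof:** The linear map $u\mapsto\langle h,u\rangle_A$ has adjoint $w\mapsto\mathbb E_e[w(e)h_e]$. Let $\tilde u$ be the orthogonal projection of $u$ onto the span of the right singular vectors of this map with singular value at least $\theta$. Then $\tilde u$ has the stated form, $\|w\|\le1/\theta$, $\|\tilde u\|\le1$, and $\|\langle h,u-\tilde u\rangle_A\|\le\theta$.

Property 1 gives $\|\langle r-h,u\rangle_A\|\le\theta$. Property 2 and Cauchy–Schwarz give $\|\langle r-h,\tilde u\rangle_A\|\le\|w\|\theta^2\le\theta$. Add the three bounds. □

**Algorithm 2:**

```
Fit(t, A, r, θ)
1. θ' := θ/(24M);   ρ := (θ')^6;   h := 0
   K := a sufficiently large multiple of (1/ρ) log(1/(ρβ))
2. repeat at most 1/ρ times {
      q := (r - h)/2
2a.   TESTS := {1} ∪ {y, 1-y : y ∈ A}
2b.   add K random A-slices of h to TESTS
2c.   if t > 0 then for each W ∈ CUTS {
         h0 := Fit(t-1, A ∩ W, q, θ')
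         h1 := Fit(t-1, A - W, q, θ')
         add to TESTS K independent products of a random
           (A ∩ W)-slice of h0 and a random (A - W)-slice of h1
      }
2d.   for each a ∈ TESTS, estimate gain(a) = ‖<q,a>_A‖² to within ρ
      if no estimate is at least 3ρ then return h
2e.   choose a test a whose estimate is at least 3ρ
      draw assignments x_1,...,x_K to A and store them
      c(e) := (2/K) Σ_i q(x_i,e) a(x_i)
      h(x,e) := clip( h(x,e) + a(x) c(e) )       /move h toward r/
   }
3. return h
```

To control the length of numbers, we round the values of each test and of $c$ toward zero, to a fixed binary precision with error at most $\rho/16$. This changes a gain by at most $\rho/8$.

**Lemma 5:** Algorithm 2 returns a function with Properties 1 and 2.

**Proof:** We use induction on $t$. We first check that the loop ends in Step 2d.

In Step 2e let $c^*=\langle r-h,a\rangle_A$. Since $\mathrm{gain}(a)\ge2\rho$, we have $\|c^*\|^2\ge8\rho$. Apply Hoeffding's inequality for each $e$, and then Markov's inequality. Except with probability $\beta$, we get $|c(e)-c^*(e)|\le\sqrt\rho$ outside a set of $e$ of measure $\rho/16$. Since $|c-c^*|\le4$ everywhere, $\|c-c^*\|^2\le2\rho$. As $\|a\|\le1$,

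$$\|r-h-ac\|^2\le\|r-h\|^2-2\langle c^*,c\rangle+\|c\|^2=\|r-h\|^2-\|c^*\|^2+\|c-c^*\|^2.$$

Clipping cannot increase the distance from $r$. So $\|r-h\|^2$, which starts at most 1, falls by at least $6\rho$ in each iteration.

It remains to show that Step 2d does not return while either property fails. It suffices to find a test with gain at least $18\rho$ before rounding. Gains are at most 1. So if a random test has expected gain at least $36\rho$, then one of $K$ independent copies has gain at least $18\rho$, except with probability $\beta$.

*Case 1:* Property 2 fails. A random slice of $h$ has expected gain more than $\theta^4/4\ge36\rho$, so Step 2b supplies the test.

*Case 2:* Property 1 fails for some $u\in\mathcal U_0(A)$. If $u$ is constant, the test 1 has gain more than $\theta^2/4$. Otherwise $u=z_1y+z_0(1-y)$ for a variable $y$. One of these two terms, say $za$, satisfies $|z|\cdot\|\langle q,a\rangle_A\|>\theta/4$. Now $z^2\,\mathbb Ea\le1$ and $\|\langle q,a\rangle_A\|\le\mathbb Ea$. It follows that $\|\langle q,a\rangle_A\|^{1/2}>\theta/4$. Thus $\mathrm{gain}(a)>(\theta/4)^4\ge18\rho$, and Step 2a supplies the test.

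*Case 3:* Property 1 fails for a function of the form (5). Then one of its products $u_0u_1$, with cut $W$, satisfies

$$\|\langle q,u_0u_1\rangle_A\|>\theta/(2M)=12\theta'.$$

Let $h^0,h^1$ be the functions returned for $W$ in Step 2c. By induction, Lemma 4 applies to them. It yields $\tilde u_0,\tilde u_1$, with weight functions $w_0,w_1$ of norm at most $1/\theta'$.

By Cauchy–Schwarz over the variables of $A-W$,

$$\|\langle q,(u_0-\tilde u_0)u_1\rangle_A\|\le\|\langle q,u_0-\tilde u_0\rangle_{A\cap W}\|\cdot\|u_1\|\le3\theta'.$$

In the same way, $\|\langle q,\tilde u_0(u_1-\tilde u_1)\rangle_A\|\le3\theta'$. Therefore

$$6\theta'\le\|\langle q,\tilde u_0\tilde u_1\rangle_A\|\le\|w_0\|\,\|w_1\|\left(\mathbb E_{e_0,e_1}\,\mathrm{gain}(h^0_{e_0}h^1_{e_1})\right)^{1/2}.$$

The expected gain is at least $36(\theta')^6=36\rho$, so Step 2c supplies the test. □

We now bound the cost of Fit$(d,V,r,\varepsilon/8)$. The accuracy passed to a recursive call is $\theta/(24M)$; the much smaller number $\rho$ is not passed down. So in every call $1/\rho$, $K$ and $|\mathrm{TESTS}|$ are at most some $P=2^{O(\ell^7)}$.

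A call stores $h$ as its sequence of chosen tests and sample points. Given $e$, the coefficients $c(e)$ of all its iterations can be computed in order, from the values of $r$ at the at most $P^2$ stored points $(x_i,e)$. Once these coefficients are known, the slice $h_e$ is a circuit that uses no oracle. It needs only $P^{O(1)}$ gates in addition to the chosen tests.

Each chosen test is a constant, a literal, a slice of an earlier $h$ from the same call, or a product of two slices from the next level. A slice from the same call reuses the circuits of the earlier tests. Hence each level multiplies the circuit size by at most $P^{O(1)}$. A query to $q$ is answered deterministically, with at most $P^2+1$ queries to $r$ and $P^{O(1)}$ circuit evaluations. By induction, a call with parameter $t$ uses $P^{O(t+1)}$ queries and time. The total is $2^{O(\ell^8)}$.

**Proposition 1:** Given an oracle for $r:\{0,1\}^V\to[-1,1]$, one can construct in time $2^{O(\ell^8)}$ a circuit $a$ with values in $[-1,1]$ that has the following property. If $|\langle r,f\rangle|\ge\varepsilon$ for some read-once formula $f$, then $|\langle r,a\rangle|\ge\varepsilon^2/64$.

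**Proof:** Compute LIST and CUTS from $r$, and let $a$ be the result of Fit$(d,V,r,\varepsilon/8)$. For $A=V$ there is just one slice, so $a$ is a circuit that uses no oracle. By Lemma 3, $|\langle r,f^*\rangle|\ge\varepsilon/2$. By Lemmas 4 and 5, there is a real number $w$ with $|w|\le8/\varepsilon$ and $|\langle r,f^*-wa\rangle|\le3\varepsilon/8$. Hence $|w\langle r,a\rangle|\ge\varepsilon/8$. □

The last algorithm boosts Proposition 1. We take $\operatorname{sgn}0=1$.

**Algorithm 3:**

```
Learn(g, ε)
1. G := 2g - 1;   h := 0;   α := ε²/64
2. repeat at most 1/α² + 1 times {
      r := (G - h)/2
      construct a from r by Proposition 1
      estimate <r,b> to within α/4 for b = a, -a, sgn h, -sgn h
      if no estimate is at least 3α/4 then go to 3
      h := clip(h + αb), for some b whose estimate is at least 3α/4
   }
3. return (1 + sgn h)/2
```

A chosen $b$ satisfies $\langle G-h,b\rangle\ge\alpha$. Each update therefore lowers $\|G-h\|^2$ by at least $\alpha^2$, and the loop is left through its test. At that point $|\langle r,a\rangle|<\alpha$ and $|\langle r,\operatorname{sgn}h\rangle|<\alpha$. By Proposition 1,

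$$|\langle G-h,f\rangle|\le2\varepsilon\ \text{ for every read-once }f,\qquad |\langle G-h,\operatorname{sgn}h\rangle|\le2\varepsilon.\tag{6}$$

Let $f$ attain opt, and put $F=2f-1$. Both $f$ and $1-f$ are read-once, so $|\langle G-h,F\rangle|\le4\varepsilon$. Thus

$$\langle G,\operatorname{sgn}h\rangle\ge\mathbb E|h|-2\varepsilon\ge\langle h,F\rangle-2\varepsilon\ge\langle G,F\rangle-6\varepsilon.$$

The hypothesis has error at most $\mathrm{opt}+3\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/3$.

A query to $r$ in Algorithm 3 costs one query to $g$ and one evaluation of the circuit $h$. The whole computation takes time $2^{O(\ell^8)}$ and has at most that many sampling steps. A suitable $\beta=2^{-O(\ell^8)}$ makes the probability of any failure at most $1/3$. Repeating the algorithm and comparing the hypotheses on fresh samples reduces this to any $\delta$. We have proved the main theorem.

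**Theorem 3:** There is a randomized algorithm with the following guarantee. Given samples from a product distribution $D$ on $\{0,1\}^n$ and membership queries to an arbitrary Boolean function $g$, it outputs a Boolean circuit whose error under $D$ is at most $\mathrm{opt}+\varepsilon$, with probability at least $1-\delta$. Here opt is the least error of a read-once formula over AND, OR and NOT. The running time and the number of queries are $2^{O(\log^8(n/\varepsilon))}\cdot\operatorname{polylog}(2/\delta)$.

## 6. Extensions and open problems

The first inequality in (6) holds for all read-once formulas at once. It therefore applies to targets in which variables are read many times. The argument parallels Jackson's passage from parities to majorities of parities [J].

**Theorem 4:** Let $f_1,f_2,\ldots$ be read-once formulas on $V$, whose variables may overlap arbitrarily. Suppose that $g=1$ exactly when $\sum_{i\ge1}w_if_i\ge w_0$, for integers $w_i$ with $\sum_{i\ge0}|w_i|\le s$. Given $s\ge1$, membership queries to $g$, and samples from a product distribution, one can find a circuit with error at most $\varepsilon$ under that distribution. The algorithm succeeds with probability at least $2/3$ and runs in time $2^{O(\log^8(ns/\varepsilon))}$.

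**Proof:** Run Algorithm 3 with $\varepsilon'=\varepsilon/(4s+2)$. The function $F=2\sum_{i\ge1}w_if_i-2w_0+1$ takes odd integer values and has the sign of $G$. Since $|h|\le1$, the difference $G-h$ is zero or has that same sign. By (6), applied to each $f_i$ and to the constant 1,

$$\Pr[\operatorname{sgn}h\ne G]\le\mathbb E|G-h|\le\langle G-h,F\rangle\le(2s+1)\cdot2\varepsilon'=\varepsilon.\qquad\square$$

We have not optimized the exponent 8. The main remaining question is whether Theorem 3 holds in polynomial time, even for constant $\varepsilon$. We also do not know whether the hypothesis can be made read-once within quasi-polynomial time. Finally, Theorem 1 fails when parity gates are allowed, so that basis would need a different argument.

## 7. Summary

Table 1 places Theorem 3 among the earlier results on read-once formulas.

| Distribution | Information available | Target is read-once | Target is arbitrary, error opt + ε |
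|---|---|---|---|
| Uniform | Examples | Polynomial [S] | $2^{O(n^{0.306})}$ for constant ε [B, IK, KKMS] |
| Any product distribution | Examples and membership queries | Polynomial [S] | $2^{O(\log^8(n/\varepsilon))}$ (Theorem 3) |
| Arbitrary | Examples and membership queries | Polynomial [AHK] | Not polynomial, under cryptographic assumptions [F1, KLPV, KV] |

Table 1: Time Bounds for Learning Read-Once Formulas

## References

[AHK] Angluin, D., Hellerstein, L., and Karpinski, M., *Learning Read-Once Formulas with Queries*, J. ACM 40 (1993), pp. 185–210.

[BBFM] Balcan, M.-F., Blum, A., Fine, S., and Mansour, Y., *Distributed Learning, Communication Complexity and Privacy*, Proc. 25th COLT (2012).

[B] Boppana, R.B., *Amplification of Probabilistic Boolean Formulas*, Advances in Computing Research 5 (1989), pp. 27–45.

[DNF] *Efficient Agnostic Learning of DNFs with Queries*, preprint, arXiv:2612.45248.

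[F1] Feldman, V., *On the Power of Membership Queries in Agnostic Learning*, J. Machine Learning Research 10 (2009), pp. 163–182.

[F2] Feldman, V., *Distribution-Specific Agnostic Boosting*, Proc. Innovations in Computer Science (2010).

[FS] Freund, Y., and Schapire, R.E., *A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting*, JCSS 55 (1997), pp. 119–139.

[GKS] Goldman, S.A., Kearns, M.J., and Schapire, R.E., *Exact Identification of Read-Once Formulas Using Fixed Points of Amplification Functions*, SIAM J. Comput. 22 (1993), pp. 705–726.

[GKK] Gopalan, P., Kalai, A.T., and Klivans, A.R., *Agnostically Learning Decision Trees*, Proc. 40th ACM STOC (2008), pp. 527–536.

[G] Grasedyck, L., *Hierarchical Singular Value Decomposition of Tensors*, SIAM J. Matrix Anal. Appl. 31 (2010), pp. 2029–2054.

[HK] Hellerstein, L., and Karpinski, M., *Learning Read-Once Formulas Using Membership Queries*, Report TR-89-021, International Computer Science Institute, Berkeley (1989).

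[IK] Impagliazzo, R., and Kabanets, V., *Fourier Concentration from Shrinkage*, ECCC Report TR13-163 (2013).

[J] Jackson, J.C., *An Efficient Membership-Query Algorithm for Learning DNF with Respect to the Uniform Distribution*, JCSS 55 (1997), pp. 414–440.

[KK] Kalai, A.T., and Kanade, V., *Potential-Based Agnostic Boosting*, Advances in Neural Information Processing Systems 22 (2009).

[KKMS] Kalai, A.T., Klivans, A.R., Mansour, Y., and Servedio, R.A., *Agnostically Learning Halfspaces*, SIAM J. Comput. 37 (2008), pp. 1777–1805.

[KLNSW] Karchmer, M., Linial, N., Newman, I., Saks, M., and Wigderson, A., *Combinatorial Characterization of Read-Once Formulae*, Discrete Math. 114 (1993), pp. 275–282.

[KLPV] Kearns, M., Li, M., Pitt, L., and Valiant, L.G., *On the Learnability of Boolean Formulae*, Proc. 19th ACM STOC (1987), pp. 285–295.

[KSS] Kearns, M.J., Schapire, R.E., and Sellie, L.M., *Toward Efficient Agnostic Learning*, Machine Learning 17 (1994), pp. 115–141.

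[KV] Kearns, M., and Valiant, L.G., *Cryptographic Limitations on Learning Boolean Formulae and Finite Automata*, J. ACM 41 (1994), pp. 67–95.

[KM] Kushilevitz, E., and Mansour, Y., *Learning Decision Trees Using the Fourier Spectrum*, SIAM J. Comput. 22 (1993), pp. 1331–1348.

[L] Littlestone, N., *Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm*, Machine Learning 2 (1988), pp. 285–318.

[S] Schapire, R.E., *Learning Probabilistic Read-Once Formulas on Product Distributions*, Machine Learning 14 (1994), pp. 47–81.

[ST] Sleator, D.D., and Tarjan, R.E., *A Data Structure for Dynamic Trees*, JCSS 26 (1983), pp. 362–391.

[TTV] Trevisan, L., Tulsiani, M., and Vadhan, S., *Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution*, Proc. 24th IEEE Conference on Computational Complexity (2009), pp. 126–136.
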